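# Does the Time-Sensitivity Bound for Uniform Discrete Diffusion Need an Exact Derivative?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong et al. (2026) proved that the optimal predictor of a uniform discrete diffusion model on finite data barely responds to time when one training sequence matches the input much better than its competitors. Their proof decomposes the predictor into a mixture, computes its exact time derivative, and expresses its Fisher sensitivity as the variance of a conditional expectation. We prove the same theorem without any of these steps, with the same constant and for every noise schedule. Time changes each token probability at a bounded relative rate, so the unlikely tokens barely move. Since probabilities sum to one, the remaining token barely moves either.

## 1 Introduction

A diffusion denoiser normally receives both a corrupted sample and its noise level. For masked diffusion, the optimal predictor can ignore the second input (Zheng et al., 2025). For uniform diffusion models (UDMs) it generally cannot, because noise tokens look like data tokens.

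Hong et al. (2026) showed that this dependence can almost disappear on a finite training set. Their main theorem (Theorem 2 of their paper) bounds the Fisher time sensitivity of the optimal predictor by a quantity that decays exponentially in a separation margin. The only earlier proof we know is theirs, and it builds on an exact description of how the predictor changes with time. This leads to our question:

> *How much must we know about the motion of the predictor to show that it hardly moves?*

**First, a crude limit on relative speed is enough.** Each token probability is a ratio of two sums of powers of a single number. Rescaling that number changes the ratio by a bounded factor, so a token with little probability can gain or lose only a little.

**Second, conservation of probability controls the dominant token.** Whatever this token gains, the others must lose. The triangle inequality then bounds the whole Fisher sensitivity in terms of the odds against it.

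**Finally, these estimates cost nothing in the final bound.** The separation margin controls exactly those odds, and we recover the original constant.

Section 3 states the theorem and compares the two arguments. Appendix B.1 contains the complete proof, which uses no auxiliary lemma.

## 2 Background

We recall the setting of Hong et al. (2026). Related work is discussed in Appendix A.

**Notation.** Tokens lie in $[K]=\{1,\dots,K\}$ with $K\ge2$, and sequences lie in $[K]^L$. For a sequence $z$, we write $z^j$ for its $j$-th token and $z^{-i}$ for all tokens other than the $i$-th. The schedule $\alpha_t$ is strictly decreasing, and we consider times $0<t<1$ with $0<\alpha_t<1$. We set $\rho_t=K\alpha_t/(1-\alpha_t)$.

**Uniform diffusion models.** Draw a clean sequence $X$ from the data distribution and, independently, a uniform time $T\in[0,1]$. Given $X=x$ and $T=t$, the tokens of the corrupted sequence $Z$ are independent, with

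$$
\Pr(Z^j=z^j\mid X=x,T=t)=\alpha_t\mathbf 1\{z^j=x^j\}+\frac{1-\alpha_t}{K}.
$$

Fix a position $i$, and let $M^i(x,z)=\sum_{j\ne i}\mathbf 1\{x^j=z^j\}$ count the matches elsewhere. Multiplying over $j\ne i$ gives

$$
\Pr(Z^{-i}=z^{-i}\mid X=x,T=t)=\Big(\frac{1-\alpha_t}{K}\Big)^{L-1}(1+\rho_t)^{M^i(x,z)}. \tag{1}
$$

**The oracle and its sensitivity.** The *oracle* is the leave-one-out posterior

$$
p_k=\Pr(X^i=k\mid Z^{-i}=z^{-i},T=t),\qquad k\in[K],
$$

which Hong et al. denote by $x^i_{\star,k}(z,t)$. By Eq. (1), it depends on $t$ only through $\alpha_t$. Its Fisher sensitivity is

$$
\mathcal I^i_{\alpha_t}(z)=\sum_{k:\,p_k>0}\frac{\dot p_k^{\,2}}{p_k},
$$

where a dot denotes differentiation in $\alpha_t$ with $z$ fixed. Differentiating in $t$ instead defines $\mathcal I^i_t(z)$. The two agree for the linear schedule $\alpha_t=1-t$.

## 3 Time Sensitivity from Conservation of Probability

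### 3.1 When Unlikely Tokens Hold the Oracle in Place

Let the data distribution be the empirical distribution $\hat p_N=\frac1N\sum_{n=1}^N\delta_{x_n}$ of training sequences $x_1,\dots,x_N$, with repetitions allowed.

**Definition 1 ($\Delta$-separability; Hong et al., 2026).** Let $x$ be a training sequence and $\Delta\ge1$ an integer. Call $x_n$ a *competitor* if $x_n^i\ne x^i$. A sequence $z$ is *$\Delta$-separable with respect to $x$ at $i$* if every competitor satisfies

$$
M^i(x_n,z)\le M^i(x,z)-\Delta .
$$

**Theorem 1 (Finite-data sensitivity bound of Hong et al.; informal).** *Under the linear schedule, every such $z$ satisfies*

$$
\mathcal I^i_t(z)\le NL^2\,\frac{K^2t^{\Delta-2}}{(K-(K-1)t)^{\Delta+2}} .
$$

*When $\Delta\ge2$, this bound increases strictly with $t$.*

Appendix B.1 states and proves the formal version, which has a smaller constant and allows any schedule.

To see the idea, let $\varepsilon$ be the total probability of the tokens other than $x^i$. Suppose that no probability changes faster than $c$ times its own size. Then those tokens contribute at most $c^2\varepsilon$ to the sensitivity. They can also exchange mass with $x^i$ at a rate of at most $c\varepsilon$, so $x^i$ contributes at most $c^2\varepsilon^2/(1-\varepsilon)$. The two bounds add up to exactly $c^2\varepsilon/(1-\varepsilon)$, and separation makes these odds small.

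For $\Delta\ge2$, the uniform estimate that Hong et al. apply to language data follows at once (Appendix B.2):

$$
\sup_{0<t\le1-K^{-1/4}}\mathcal I^i_t(z)\le NL^2K^{-(3\Delta-2)/4}. \tag{2}
$$

### 3.2 The Exact Derivative Is Not Needed

Both proofs start from Eq. (1) and end by counting competitors. The table lists the steps of the original proof that lie between these two points.

| Step in Hong et al. (2026) | In the present proof |
|---|---|
| Conditional independence and the mixture over match counts (their Theorem 1) | Not needed |
| Covariance formula for the derivative (their Proposition 2) | Replaced by a scaling inequality |
| A further Bayes inversion, writing each logarithmic derivative as a difference of conditional means (their Proposition 2) | Not needed |
| Fisher sensitivity as the variance of a conditional expectation | Not needed |
| Recentering that variance at the source token | Replaced by $\sum_k\dot p_k=0$ |

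The exact calculation gives the intermediate estimate $c^2\varepsilon$, which is better than our $c^2\varepsilon/(1-\varepsilon)$. This gain does not reach the theorem. To bound $\varepsilon$, the original proof drops all competitors from the normalizing constant, and doing so already replaces $\varepsilon$ by $\varepsilon/(1-\varepsilon)$. Aiming for the odds from the start is what allows the exact calculation to be skipped.

> **Takeaway.** The finite-data theorem needs only three facts about the oracle: its probabilities change at a bounded relative rate, they sum to one, and the odds against the source token are small.

## 4 Conclusion

We proved the finite-data sensitivity bound of Hong et al. (2026) at full strength without computing the derivative of the oracle. Their exact formulas remain useful for explaining which tokens gain probability as time changes. Showing that the change is small takes only a scaling inequality and conservation of probability.

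## References

L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783, 2020.

A. Bechara, N. Neogi, N. Iqbal, E. J. Bekkers, and M. Esteban-Casadevall. A Boltzmann kernel for discrete diffusion: How locality and equivariance explain creativity. arXiv:2611.37573, 2026.

S. Gourevitch, Y. Janati, D. Shariatian, U. Simsekli, E. Moulines, E. P. Xing, and A. Durmus. Uniform diffusion models revisited: Leave-one-out denoiser and absorbing state reformulation. arXiv:2605.22765, 2026.

C. Hong, C.-H. Lai, S. Hayakawa, Y. Takida, J. C. Ye, and Y. Mitsufuji. Does uniform discrete diffusion need time? arXiv:2609.30977, 2026.

F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

K. Zheng, Y. Chen, H. Mao, M.-Y. Liu, J. Zhu, and Q. Zhang. Masked diffusion models are secretly time-agnostic masked models and exploit inaccurate categorical sampling. In *ICLR*, 2025.

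## A Related Work

**Optimal predictors for uniform diffusion.** Gourevitch et al. (2026) identified the leave-one-out posterior as the minimizer of the plug-in UDM training objective. This motivates the oracle but is not used in our proof. Theorem 1, Eq. (2), and the count of competitors are due to Hong et al. (2026). They also estimate how often separability holds (their Proposition 3). That is a separate result, which neither proof of the theorem uses and which we do not revisit. Bechara et al. (2026) use the same exponential form of the empirical posterior, with a similar count, to prove memorization.

**Bounded likelihood ratios.** Our scaling step is the familiar argument for the privacy of the exponential mechanism (McSherry and Talwar, 2007), in the case where all weights move in the same direction. Here it is applied to a change of temperature rather than a change of dataset. Barnes et al. (2020) bound Fisher information under likelihood-ratio constraints on a privacy channel. Our contribution is the observation that the scaling step, combined with conservation of probability, yields the bound of Hong et al. with no loss.

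## B Omitted Proofs

### B.1 Proof of Theorem 1

The following is the formal version of Theorem 2 in Hong et al. (2026). We assume $N,L\ge2$, since otherwise both sides of the inequality vanish.

**Theorem 1 (Finite-data sensitivity bound; formal).** *Let the data distribution be $\hat p_N$, and let $z$ be $\Delta$-separable with respect to a training sequence $x$ at $i$. Then*

$$
\mathcal I^i_{\alpha_t}(z)\le (N-1)(L-1)^2K^2\,\frac{(1-\alpha_t)^{\Delta-2}}{(1+(K-1)\alpha_t)^{\Delta+2}}. \tag{3}
$$

*When $\Delta\ge2$, this bound increases strictly with $t$.*

*Proof.* Write $\alpha=\alpha_t$ and

$$
m_n=M^i(x_n,z)\in[0,L-1],\qquad r=1+\rho_t=\frac{1+(K-1)\alpha}{1-\alpha}.
$$

By Eq. (1) and Bayes' rule,

$$
p_k=\frac{\sum_{n:\,x_n^i=k}r^{m_n}}{\sum_{n}r^{m_n}}. \tag{4}
$$

Discard the tokens with an empty numerator, whose probability is zero at all times. The remaining $p_k$ are positive and smooth in $\alpha$. Let $a=x^i$ and $\varepsilon=\sum_{k\ne a}p_k=1-p_a$.

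**Scaling.** Multiplying $r$ by $\lambda\ge1$ multiplies each of the two sums in Eq. (4) by a factor in $[1,\lambda^{L-1}]$. It therefore changes $\log p_k$ by at most $(L-1)\log\lambda$ in absolute value. Thus $\log p_k$ is $(L-1)$-Lipschitz in $\log r$, and

$$
|\dot p_k|\le c\,p_k,\qquad c:=(L-1)\frac{\dot r}{r}=\frac{(L-1)K}{(1-\alpha)(1+(K-1)\alpha)} .
$$

**Conservation.** The probabilities sum to one, so $|\dot p_a|=\big|\sum_{k\ne a}\dot p_k\big|\le c\varepsilon$. Hence

$$
\mathcal I^i_{\alpha_t}(z)=\sum_{k\ne a}\frac{\dot p_k^{\,2}}{p_k}+\frac{\dot p_a^{\,2}}{p_a}
\le c^2\varepsilon+\frac{c^2\varepsilon^2}{1-\varepsilon}
=c^2\,\frac{\varepsilon}{1-\varepsilon}.
$$

**Separation.** There are at most $N-1$ competitors, and each has weight $r^{m_n}\le r^{M^i(x,z)-\Delta}$ because $r>1$. The sequence $x$ itself has weight $r^{M^i(x,z)}$. By Eq. (4),

$$
\frac{\varepsilon}{1-\varepsilon}=\frac{\sum_{n:\,x_n^i\ne a}r^{m_n}}{\sum_{n:\,x_n^i=a}r^{m_n}}\le(N-1)\,r^{-\Delta}.
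$$

Therefore $\mathcal I^i_{\alpha_t}(z)\le(N-1)c^2r^{-\Delta}$, which is Eq. (3).

Finally, let $\Delta\ge2$. As $t$ increases, $\alpha_t$ strictly decreases. The positive numerator in Eq. (3) then does not decrease, while the denominator strictly decreases. $\square$

Setting $\alpha_t=1-t$ and using $(N-1)(L-1)^2\le NL^2$ gives the version in Section 3.

### B.2 Proof of Eq. (2)

*Proof.* Let $\Delta\ge2$ and $\alpha_t\ge K^{-\beta}$ for some $\beta>0$. Then $(1-\alpha_t)^{\Delta-2}\le1$ and $1+(K-1)\alpha_t\ge K\alpha_t\ge K^{1-\beta}$. Eq. (3) gives

$$
\mathcal I^i_{\alpha_t}(z)\le(N-1)(L-1)^2K^{-\Delta+\beta(\Delta+2)}.
$$

Take $\beta=1/4$ and $\alpha_t=1-t$. $\square$

### B.3 Discussion of the Match-Count Decomposition

The proof above bypasses the other theorem of Hong et al. (2026), their Theorem 1. For completeness, we derive it from Eq. (1). This is their calculation in condensed form.

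**Proposition 1 (Match-count decomposition; Hong et al., 2026).** *Let the data distribution be arbitrary, and write $M^i=M^i(X,Z)$. Then $X^i$ and $T$ are conditionally independent given $(Z^{-i},M^i)$, and*

$$
p_k=\sum_m w_m\Pr(X^i=k\mid M^i=m,\,Z^{-i}=z^{-i}),
$$

*where terms of zero weight are omitted and*

$$
w_m:=\Pr(M^i=m\mid Z^{-i}=z^{-i},T=t)\propto(1+\rho_t)^m\Pr(M^i(X,z)=m).
$$

*Proof.* By Eq. (1) and Bayes' rule, as a function of $(k,m)$,

$$
\Pr(X^i=k,\,M^i=m\mid Z^{-i}=z^{-i},T=t)\propto(1+\rho_t)^m\Pr(X^i=k,\,M^i(X,z)=m).
$$

Summing over $k$ gives the formula for $w_m$. Normalizing over $k$ with $m$ fixed cancels every factor that depends on $t$, which proves conditional independence. The mixture formula is then the law of total probability. $\square$
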